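\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bv}{\boldsymbol{v}}

\begin{document}

\title{The dichotomy of the infinite-dimensional Christoffel function without needle polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henrion and Lasserre proved that the reciprocal of the Christoffel function of a compactly supported measure on a Hilbert space grows exponentially with the degree off the support, while its mean on the support grows polynomially. We give a simpler proof of this dichotomy, with the same constants. The Chebyshev needle polynomial behind the exponential bound is not needed. Instead, we add up the reproducing kernels of even degrees and alternate their signs. Pythagoras' theorem then shows that each value of the reciprocal dominates a fixed multiple of the sum of the previous values, and the bound follows by induction. The proof is self-contained, and the moment matrix may be singular.
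\end{abstract}

\section{Motivation}

Consider a population of trajectories, described by a probability measure $\mu$ on a compact subset $F$ of a Hilbert space $H$. To decide whether a new trajectory $h\in H$ is abnormal, Henrion and Lasserre \cite{hl24} (see also \cite{h24}) use the score $p^\mu_{d,n}(h)=1/\Lambda^\mu_{d,n}(h)$. Here $\Lambda^\mu_{d,n}$ is the Christoffel function for polynomials of degree at most $d$ in the first $n$ coordinates. Writing $\pi_n$ for the projection on these coordinates, their main result \cite[Lemmas 3, 4, 5]{hl24} is the following dichotomy.

\begin{theorem}\label{main}
Let $D:=\operatorname{diam}F$.

-- (i) The mean of $p^\mu_{d,n}$ with respect to $\mu$ is at most $\binom{n+d}{n}$, with equality when the moment matrix is non-singular.

-- (ii) For every $h\in H$, $\Lambda^\mu_{d,n}(h)\to\mu(\{h\})$ as $\min(d,n)\to\infty$.

-- (iii) If $\min_{f\in F}|\pi_n(f-h)|\geq\delta>0$, then for every $d$,
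\[
p^\mu_{d,n}(h)\,\geq\,2^{\varepsilon d-3}\,,\qquad\mbox{where}\quad\varepsilon:=\frac{\delta}{\delta+D}\,.
\]
\end{theorem}

The substantial part is (iii). In \cite{hl24}, as in the finite-dimensional works \cite{lp19,lpp22,vbp22}, it rests on the needle polynomial of Kro\'o and Lubinsky \cite{kl13}, in the quantitative form of \cite[Lemma 6.3]{lp19}. One composes a Chebyshev polynomial with a shifted and rescaled squared distance to $h$, and then needs its bound on $[-1,1]$ together with an estimate of its growth just outside that interval. So the question considered here is:

\emph{Does the exponential bound follow from the reproducing property alone, with no polynomial to design and estimate?}

It does. With $K_j:=p^\mu_{2j,n}(h)$, Pythagoras' theorem and the Cauchy-Schwarz inequality give
\begin{equation}\label{key}
2\delta\,(K_0+K_1+\cdots+K_{m-1})\,\leq\,D\,K_m
\end{equation}
whenever $K_m$ is finite, and (iii) follows by summing a geometric series. These two steps are Lemmas \ref{flip} and \ref{outside}, and they are the contribution of this note. Parts (i) and (ii) are Lemmas \ref{average} and \ref{point}. The first is the usual dimension count. The second shortens the argument of \cite{hl24} by using dominated convergence.

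The closest argument that we know is due to Simon \cite[Proposition 2.2]{s07}. For a measure on the line and a point outside the convex hull of its support, he uses a single reproducing kernel as a trial vector to get a recursion in the degree, with an exponent quadratic in the distance for nearby points. The two orthogonality relations that we use are classical in one variable: they are those of orthogonal polynomials and of kernel polynomials \cite[Chapter I]{c78}, or of residuals and search directions in the conjugate gradient method \cite{hs52}. For that method it is known that orthogonality can replace Chebyshev polynomials in the convergence analysis \cite{ny83,do19}. We are not aware of an earlier occurrence of \eqref{key} or of its proof by a change of signs.

\begin{remark}
There is an easy way to avoid the needle polynomial, but it does not prove (iii). If $\delta$ is the exact minimum, the test polynomial $(1-|\pi_n(f-h)|^2/(\delta+D)^2)^m$ gives $K_m\geq(1-\varepsilon^2)^{-2m}$. Polynomials of this type are used in the recent elementary proofs of \cite[Theorem 1]{bhv26} and \cite[Section 3.2]{ghlt26}. For small $\varepsilon$, this bound exceeds a given threshold only at degrees of order $\varepsilon^{-2}$, whereas (iii) does so at degrees of order $\varepsilon^{-1}$.
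\end{remark}

\section{Preliminaries}

Throughout, $H$ is a separable real Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_i)_{i\geq1}$, and $\pi_n$ is the orthogonal projection on the span of $e_1,\ldots,e_n$.

\subsection{Polynomials}

For integers $d\geq0$ and $n\geq1$, the space $P_{d,n}$ consists of the functions of $f\in H$ that are real polynomials of total degree at most $d$ in $\langle f,e_1\rangle,\ldots,\langle f,e_n\rangle$. It has dimension $\binom{n+d}{n}$ and it increases with $d$ and $n$. For each $h\in H$, the function $f\mapsto|\pi_n(f-h)|^2$ belongs to $P_{2,n}$.

\subsection{Moments}

We fix a compact set $F\subset H$ of diameter $D$ and a Borel probability measure $\mu$ with $\mu(F)=1$. The inner product and norm of $L^2(\mu)$ are written $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|$. If the vector $\bv$ lists a basis of $P_{d,n}$, the moment matrix is $\M_{d,n}:=\int_F\bv\,\bv^T d\mu$. Its rank is the dimension of the image of $P_{d,n}$ in $L^2(\mu)$.

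\section{Infinite-dimensional Christoffel function}

For $h\in H$, set
\begin{equation}\label{cf}
\Lambda^\mu_{d,n}(h):=\inf\,\{\|q\|^2:\ q\in P_{d,n},\ q(h)=1\}\,,\qquad
p^\mu_{d,n}(h):=1/\Lambda^\mu_{d,n}(h)\,.
\end{equation}
The choice $q=1$ shows that $p^\mu_{d,n}(h)\in[1,\infty]$, and this value is non-decreasing in $d$. We first recall the standard link with reproducing kernels.

\begin{lemma}\label{riesz}
The value $p^\mu_{d,n}(h)$ is finite if and only if some $k\in P_{d,n}$ satisfies
\begin{equation}\label{rep}
\langle q,k\rangle_\mu\,=\,q(h)\,,\quad\forall q\in P_{d,n}\,.
\end{equation}
In that case $p^\mu_{d,n}(h)=\|k\|^2=k(h)$.
\end{lemma}

\begin{proof}
By homogeneity, $p^\mu_{d,n}(h)$ is the least constant $C$ such that $q(h)^2\leq C\|q\|^2$ on $P_{d,n}$, and it is infinite if there is none. If it is finite, evaluation at $h$ is a well-defined linear form on the image of $P_{d,n}$ in $L^2(\mu)$, so it is represented by some $k$. Conversely, given \eqref{rep}, the least constant is $\|k\|^2$ by Cauchy-Schwarz, and $q=k$ gives $\|k\|^2=k(h)$.
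\end{proof}

If $\M_{d,n}$ is non-singular, then $k=\bv(\cdot)^T\M_{d,n}^{-1}\bv(h)$ satisfies \eqref{rep}. Hence $p^\mu_{d,n}=\bv^T\M_{d,n}^{-1}\bv$ is then the Christoffel-Darboux polynomial of \cite{hl24}.

\begin{lemma}\label{average}
One has $\int_F p^\mu_{d,n}\,d\mu=\operatorname{rank}\M_{d,n}\leq\binom{n+d}{n}$.
\end{lemma}

\begin{proof}
Let $q_1,\ldots,q_s\in P_{d,n}$ form an orthonormal basis of the image of $P_{d,n}$ in $L^2(\mu)$. Each $q\in P_{d,n}$ equals $\sum_i\langle q,q_i\rangle_\mu\,q_i$ almost everywhere, hence on the support of $\mu$ by continuity. So for $h$ in the support, $k=\sum_i q_i(h)\,q_i$ satisfies \eqref{rep} and $p^\mu_{d,n}(h)=\sum_i q_i(h)^2$. This has integral $s$.
\end{proof}

\subsection{Asymptotic properties}

\begin{lemma}\label{point}
For every $h\in H$, $\Lambda^\mu_{d,n}(h)\to\mu(\{h\})$ as $\min(d,n)\to\infty$.
\end{lemma}

\begin{proof}
Take $R>\max_{f\in F}|f-h|$ and $q_j(f):=(1-|\pi_j(f-h)|^2/R^2)^j$. By \eqref{cf},
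\[
\mu(\{h\})\,\leq\,\Lambda^\mu_{d,n}(h)\,\leq\,\|q_j\|^2\qquad\mbox{whenever }\min(d,n)\geq2j\,.
\]
On $F$ we have $0\leq q_j\leq1$, and $q_j(f)\to0$ for $f\neq h$ because $|\pi_j(f-h)|\to|f-h|>0$. By dominated convergence, $\|q_j\|^2\to\mu(\{h\})$.
\end{proof}

We now come to the main step.

\begin{lemma}\label{flip}
Let $\min_{f\in F}|\pi_n(f-h)|\geq\delta>0$ and $K_j:=p^\mu_{2j,n}(h)$. If $K_m$ is finite, then $2\delta\sum_{j=0}^{m-1}K_j\leq D\,K_m$.
\end{lemma}

\begin{proof}
Put $r(f):=|\pi_n(f-h)|$. It suffices to treat $\delta=\min_F r$, and then $\delta\leq r\leq\delta+D$ on $F$ by the triangle inequality. For $0\leq j\leq m$, let $k_j\in P_{2j,n}$ be given by Lemma \ref{riesz}, and put $k_{-1}:=0$. Two families are orthogonal in $L^2(\mu)$.

-- (a) The functions $r\,k_j$. Indeed, for $i<j$ the polynomial $r^2k_i$ lies in $P_{2j,n}$ and vanishes at $h$, so $\langle r^2k_i,k_j\rangle_\mu=0$ by \eqref{rep}.

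-- (b) The differences $k_j-k_{j-1}$. Indeed, for $j\geq1$, \eqref{rep} shows that $k_j-k_{j-1}$ is orthogonal to $P_{2j-2,n}$, which contains the earlier differences.

\noindent Now compare
\begin{align*}
u&:=2k_0+2k_1+\cdots+2k_{m-1}+k_m\,,\\
w&:=2k_0-2k_1+\cdots+(-1)^{m-1}2k_{m-1}+(-1)^mk_m\,=\,\sum_{j=0}^m(-1)^j(k_j-k_{j-1})\,.
\end{align*}
Changing signs in an orthogonal sum preserves its norm. Thus $\|ru\|=\|rw\|$ by (a), and $\|w\|=\|k_m\|$ by (b), so that
\[
\delta\,\|u\|\,\leq\,\|ru\|\,=\,\|rw\|\,\leq\,(\delta+D)\,\|k_m\|\,.
\]
By Cauchy-Schwarz, $\delta\,u(h)=\delta\,\langle u,k_m\rangle_\mu\leq(\delta+D)K_m$. As $u(h)=K_m+2\sum_{j<m}K_j$, this is the claim.
\end{proof}

\begin{lemma}\label{outside}
If $\min_{f\in F}|\pi_n(f-h)|\geq\delta>0$ and $\varepsilon:=\delta/(\delta+D)$, then $p^\mu_{d,n}(h)\geq2^{\varepsilon d-3}$.
\end{lemma}

\begin{proof}
We may assume that $d\geq2$ and $p^\mu_{d,n}(h)<\infty$, since otherwise the bound is trivial. Lemma \ref{flip} with $m=1$ then forces $D>0$. As $(\ln4)^i/i!\leq3/2$ for all $i\geq1$,
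\[
4^\varepsilon-1\,\leq\,\frac32\,(\varepsilon+\varepsilon^2+\cdots)\,=\,\frac{3\delta}{2D}\,.
\]
It follows by induction that $4K_m\geq4^{\varepsilon m}$ for $0\leq m\leq d/2$, because $K_m\geq1$ and Lemma \ref{flip} give
\[
4K_m\,\geq\,1+3K_m\,\geq\,1+\frac{3\delta}{2D}\sum_{j<m}4K_j\,\geq\,1+(4^\varepsilon-1)\sum_{j<m}4^{\varepsilon j}\,=\,4^{\varepsilon m}\,.
\]
With $m=\lfloor d/2\rfloor$ we get $p^\mu_{d,n}(h)\geq K_m\geq2^{\varepsilon(d-1)-2}\geq2^{\varepsilon d-3}$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Reading the dichotomy}

The following remarks are not needed for the proof. They spell out what the theorem says at individual points.

\begin{remark}(Outside the support)
If $h\notin F$, then Lemma \ref{outside} applies for all large $n$. Indeed the compact sets $\{f\in F:\pi_n(f-h)=0\}$ decrease with $n$ and have empty intersection, so they are eventually empty. We claim no optimality for the constant in the exponent. It is the one of \cite{hl24}, and a Chebyshev polynomial fitted to the range of $r^2$ gives a larger one.
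\end{remark}

\begin{remark}(Inside the support)
The polynomial growth established in \cite{hl24} is growth in the mean, as in Theorem \ref{main}(i). For fixed $n$, pointwise versions follow quickly.

(i) By Lemma \ref{average}, the series $\sum_{j\geq1}j^{-2}\,2^{-jn}\,p^\mu_{2^j,n}$ has a finite integral. By monotonicity in $d$, $p^\mu_{d,n}(h)=O(d^n\ln^2d)$ for $\mu$-almost every $h$.

(ii) Identify $\pi_n(H)$ with $\R^n$. Suppose that the image of $\mu$ by $\pi_n$ dominates $c>0$ times the Lebesgue measure on the ball of radius $2\rho$ around $x:=\pi_n(h)$, and let $B$ be the ball of radius $\rho$ around $0$. Lemma \ref{average}, applied to the uniform probability measure on $B$, gives a point $y\in B$ where the score of that measure is at most $\binom{n+d}{n}$. Translating $y$ to $x$ yields
\[
q(h)^2\,\leq\,\frac{\binom{n+d}{n}}{\operatorname{vol}B}\int_{B+x-y}q(z)^2\,dz\,\leq\,\frac{\binom{n+d}{n}}{c\operatorname{vol}B}\,\|q\|^2\,,\quad\forall q\in P_{d,n}\,.
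\]
So $p^\mu_{d,n}(h)$ is at most linear in $\dim P_{d,n}$. Bounds of this order are in \cite{lp19}, and for the use of translation invariance see \cite{be06}.

(iii) Some local hypothesis is necessary in (ii), even if $\mu$ has a density with respect to a Gaussian measure. Let $\gamma\neq0$ be the restriction to $F$ of a non-degenerate Gaussian measure, let $h$ lie in its support, and put $t(f):=\langle f-h,e_1\rangle^2/R^2$ with $R>\max_F|f-h|$. The probability measure $d\mu=c\,e^{-1/t}d\gamma$ has the same support as $\gamma$. Yet the polynomial $(1-t)^m$ gives $\Lambda^\mu_{2m,n}(h)\leq c\sup_{t>0}e^{-2mt-1/t}=c\,e^{-2\sqrt{2m}}$. The comment on linear growth that follows \cite[Lemma 4]{hl24} should therefore be read in the mean.
\end{remark}

\section{Numerical illustration}

\begin{example}
The change of signs can be checked by hand. Let $\mu$ be uniform on $F=\{\pm e_1,\pm2e_1\}$, and take $h=0$, $n=m=1$ and $x:=\langle f,e_1\rangle$, so that $r=|x|$. Then $k_0=1$, $k_1=(34-10x^2)/9$ and $K_1=34/9$. The functions in Lemma \ref{flip} take the following values.
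\[
\begin{array}{c|ccccc}
& k_1 & u=2+k_1 & w=2-k_1 & ru & rw\\
\hline
x=\pm1 & 8/3 & 14/3 & -2/3 & 14/3 & -2/3\\
x=\pm2 & -2/3 & 4/3 & 8/3 & 8/3 & 16/3
\end{array}
\]
One finds $\|ru\|^2=\|rw\|^2=130/9$ and $\|w\|^2=\|k_1\|^2=34/9$, which are the two identities used in the proof. Here $h$ lies in the convex hull of $F$: the argument requires no separating hyperplane.
\end{example}

\section{Conclusion}

The dichotomy of Henrion and Lasserre, with its explicit constants, can be proved without any tool from approximation theory. The reproducing kernels of even degrees at a point have orthogonal differences, and they become orthogonal themselves once multiplied by the distance to that point. Comparing their sum with their alternating sum gives \eqref{key}, and hence exponential growth at a rate linear in $\delta/(\delta+D)$.

\end{document}
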